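\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\overline{B}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\begin{document}
\title{The Approximation Order of Moving Least-Squares over Manifolds: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sober, Aizenbud and Levin that the Manifold Moving Least-Squares approximation of degree $m$ recovers a function over an unknown manifold from clean samples with error $\OO(h^{m+1})$, where $h$ is the fill distance. The method consists of two minimizations, and both are treated in the same way: the minimizer is compared with an obvious competitor, and the resulting bound is read at one well-placed sample. The proof needs neither the convergence and smoothness theory of the local coordinates nor the error theory of flat Moving Least-Squares. It also determines how wide the weight function has to be. A support radius above $(m+1)h$ suffices in every dimension, whereas below this radius the approximant need not be defined.
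\end{abstract}

\noindent\textbf{keywords:} Moving Least-Squares, Approximation order, Regression over manifolds, Reach, Norming sets

\section{Introduction}
High dimensional data often lie on a manifold $\MM\subset\RR^n$ of small dimension $d$. One then hopes to approximate functions of the data as accurately as functions of $d$ variables, even though $\MM$ is known only through the samples. Over flat domains, a standard tool for scattered data is the Moving Least-Squares (MLS) method, whose approximation order was established in \cite{Levin,Wendland}. Sober and Levin \cite{SL} extended the method to the reconstruction of manifolds. Sober, Aizenbud and Levin \cite{SAL} used this extension to approximate a function $\psi:\MM\to\RR$, by first fitting an affine space to the samples and then fitting a polynomial over that space. Their main approximation result \cite[Theorem 3.2]{SAL} states that for clean samples the error is $\OO(h^{m+1})$, uniformly over $\MM$.

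The proof in \cite{SAL} has several layers. It takes from \cite[Lemma 4.4]{SL} the convergence of the fitted space to the tangent space. It then transfers the fill distance, density and separation of the samples to their projections, and applies an error bound of \cite{Levin} in terms of the Backus--Gilbert coefficients. A uniform constant is obtained from the scale invariance of these coefficients and their continuity in the evaluation point. That continuity rests on the smoothness theorem for the fitted spaces, which assumes a unique minimizer with a non-degenerate Hessian. The later analysis in \cite{SRD} relies on the same results of \cite{SL}. More recent MLS estimates, for algebraic manifolds \cite{HRW} and for random samples of a flat domain \cite{TAS}, concern methods without the non-linear first step.

The contribution of this paper is a proof that does without these layers. A least-squares minimizer costs no more than any competitor, so it has a small residual at every nearby sample. In the first step the competitor is the tangent space, and for each normal direction one sample bounds both the offset and the tilt of the fitted space. In the second step the competitor is the Taylor polynomial, and one sample bounds the error. The estimates hold for every minimizer with the same constants, so the dependence of the minimizer on the evaluation point plays no role. In particular, the smoothness of the approximant \cite[Theorem 3.1]{SAL} is neither used nor reproved here.

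One hypothesis has to be made explicit. The conditions listed in \cite{SAL} ask that the weight be positive up to radius $3h$, whatever the degree, and the theorem takes for granted that the polynomial fit is well posed. The flat theorem quoted there secures this by choosing the support large enough. We prove the error bound, together with well-posedness, whenever the radius exceeds $(m+1)h$, and we show that the statement is false for smaller radii. For those radii we prove the bound with the Lebesgue constant as a factor, and this factor cannot be dropped.

Several ingredients are borrowed. The comparison with the tangent space also opens the proof in \cite{SAL}. Comparing a least-squares polynomial with a good approximant is the argument of Calvi and Levenberg \cite{CL}, and Aamari and Levrard \cite{AL} argue similarly for manifold estimators. Looking for a sample near the maximum of a polynomial is the norming set method of \cite{JSW,Wendland}. To reach the exact radius we use the radial multiplier from the polynomial plank theorem of Glazyrin, Karasev and Polyanskii \cite{GKP}, and we restrict to lines as in the proof of Beurling's sampling theorem in \cite{OU}.

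Section \ref{sec:prelim} describes the approximant. Section \ref{sec:main} contains the theorem and its proof, and Section \ref{sec:examples} gives the examples for small supports.

\section{Preliminaries -- the two-step approximation}\label{sec:prelim}
\subsection{The Approximant}
We recall the setting of \cite{SAL}. Open and closed balls are written $B_t(x)$ and $\BB_t(x)$, and $\Pi_m^d$ denotes the real polynomials of total degree at most $m$ on $\RR^d$. Vector valued functions are handled one coordinate at a time.

\subsubsection*{Clean Sampling Assumptions}
\begin{enumerate}
\item $\MM\subset\RR^n$ is a compact $d$-dimensional submanifold without boundary, of class $C^2$ and $C^{m+1}$, and $\psi\in C^{m+1}(\MM)$.
\item The values of $\psi$ are given on a finite set $R=\{r_i\}\subset\MM$ with fill distance $h=\max_{y\in\MM}d(y,R)$.
\item $\#(R\cap\BB_{th}(y))\le\rho t^d$ for all $t\ge1$ and $y\in\RR^n$.
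\end{enumerate}
The $h$-$\rho$-$\delta$ sets of \cite{SAL} satisfy in addition $\norm{r_i-r_j}\ge\delta h$ for $i\ne j$. Theorem \ref{thm:main} does not need this separation.

\subsubsection*{Conditions on the Weight}
The weight $\theta:[0,\infty)\to[0,c_4]$ is non-increasing, vanishes beyond $c_1h$, and satisfies $\theta(c_2h)>c_3>0$ with $c_2\ge3$. The constants $c_1,\dots,c_4$ do not depend on $h$. The upper bound $c_4$ is automatic for the weights $\theta(t)=\Phi(t/h)$ used in the proof in \cite{SAL}. Weights with $\Phi(0)=\infty$ are discussed in Section \ref{sec:interp}.

\medskip
Let $\tau>0$ be the reach of $\MM$, that is, the largest number such that every point at distance less than $\tau$ from $\MM$ has a unique nearest point on $\MM$. The approximation at $r\in\MM$ is computed as follows.

\subsubsection*{Step 1 - The Local Coordinates}
Choose a $d$-dimensional affine space $H$ and a point $q\in H$ that minimize
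\begin{equation}\label{eq:step1}
J(q,H)=\sum_i d(r_i,H)^2\,\theta(\norm{r_i-q})
\end{equation}
subject to
\begin{equation}\label{eq:constraints}
r-q\perp H,\qquad \norm{r-q}<\tau/2,\qquad d(q,R)<h.
\end{equation}

\subsubsection*{Step 2 - The Local Polynomial}
Let the rows of the $d\times n$ matrix $U$ be an orthonormal basis of $H-q$, and put
\[
x_i=U(r_i-q)=U(r_i-r).
\]
Choose $p_r\in\Pi_m^d$ that minimizes
\begin{equation}\label{eq:step2}
\sum_i\bigl(p(x_i)-\psi(r_i)\bigr)^2\,\theta(\norm{r_i-q}),
\end{equation}
and set $\widetilde\psi(r)=p_r(0)$. When $p_r$ is unique it depends linearly on the data, so that $\widetilde\psi(r)=\sum_ia_i\psi(r_i)$, with the sum over the samples of positive weight. We call $\Lambda=\sum_i\abs{a_i}$ the Lebesgue constant.

\medskip
The weight and the density bound enter our proof only through the following evident inequalities, valid for any $q\in\RR^n$ and any real numbers $e_i$:
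\begin{equation}\label{eq:compare}
c_3\max_{\norm{r_i-q}\le c_2h}e_i^2\;\le\;\sum_ie_i^2\,\theta(\norm{r_i-q})\;\le\;\rho c_1^dc_4\max_{\norm{r_i-q}\le c_1h}e_i^2 .
\end{equation}

\subsection{Two Classical Inequalities}
We quote two results. Tangent spaces $T_z\MM$ are regarded as linear subspaces of $\RR^n$.

\begin{Theorem}[Federer {\cite[Theorem 4.18]{Federer}}]\label{thm:federer}
For all $y,z\in\MM$,
\[
d(y-z,T_z\MM)\le\frac{\norm{y-z}^2}{2\tau}.
\]
\end{Theorem}

The second result is a form of Bernstein's inequality in one variable. It is used only in Section \ref{sec:small}, to pass from large supports to the optimal ones.

\begin{Theorem}[Duffin and Schaeffer \cite{DS}; see {\cite[Lemma 1]{OU}}]\label{thm:DS}
Let $f$ be an entire function, real on $\RR$, with $\abs{f(\zeta)}\le Ce^{\sigma\abs{\zeta}}$ on $\mathbb{C}$. If $\abs{f}$ attains its supremum over $\RR$ at $t^*$, then
\[
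\abs{f(t^*+t)}\ge\abs{f(t^*)}\cos\sigma t\qquad\text{for real }\abs{t}<\pi/(2\sigma).
\]
\end{Theorem}

\section{The Approximation Order}\label{sec:main}
From now on $h$ is small enough. The bound on $h$ and all implied constants depend only on $\MM$, $\psi$, $m$, $\rho$ and $c_1,\dots,c_4$. They do not depend on $R$, on $r$, or on the choice of a minimizer.

\begin{Theorem}[Approximation order]\label{thm:main}
Under the assumptions of Section \ref{sec:prelim} there are $h_0,M>0$ such that the following holds for every $h\le h_0$, every $r\in\MM$ and every minimizer $(q,H)$ of Step 1.
\begin{enumerate}
\item\label{res:order} If $c_2>m+1$, then Step 2 has a unique solution, and
\[
\bigl|\widetilde\psi(r)-\psi(r)\bigr|<M h^{m+1}.
\]
\item\label{res:lebesgue} For any $c_2\ge3$, if Step 2 has a unique solution, then
\[
\bigl|\widetilde\psi(r)-\psi(r)\bigr|<M\Lambda h^{m+1}.
\]
\end{enumerate}
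\end{Theorem}

\begin{remark}
If $\theta(t)=\Phi(t/h)$ and $\Phi$ has support $[0,c_1]$ with $c_1>3$, then $c_2$ may be taken arbitrarily close to $c_1$. The condition in statement \ref{res:order} then reads $c_1>m+1$, which is automatic for $m\le2$. Section \ref{sec:examples} shows that statement \ref{res:order} fails for $c_1<m+1$. It also shows that, for $h$-$\rho$-$\delta$ sets, the order $h^{m+1}$ can hold for all $\psi$ only if $\Lambda$ is bounded. Thus statement \ref{res:lebesgue} covers all the remaining cases in which the conclusion of \cite[Theorem 3.2]{SAL} is true.
\end{remark}

\subsection{Charts, Coordinates and Polynomials}
We prepare three lemmas. The first is the inverse function theorem with parameters.

\begin{Lemma}[Uniform charts]\label{lem:charts}
There is $\epsilon>0$ with the following property. Let $r\in\MM$, and let $U$ be a $d\times n$ matrix with $\norm{U}\le1$ and $\norm{Uv}\ge\norm{v}/2$ for $v\in T_r\MM$. Then there is a map $\eta:\BB_\epsilon(0)\to\MM$ such that
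\[
U(\eta(x)-r)=x\ \text{ for }\norm{x}\le\epsilon,\qquad
\eta(U(y-r))=y\ \text{ for }y\in\MM\cap\BB_\epsilon(r).
\]
The $C^2$ norm of $\eta$ and the $C^{m+1}$ norm of $\psi\circ\eta$ are bounded independently of $r$ and $U$.
\end{Lemma}

\begin{proof}
The pairs $(r,U)$ in question form a compact set. For such a pair $(r',U')$, the map $(y,r,U)\mapsto(U(y-r),r,U)$ on $\MM\times\MM\times\RR^{d\times n}$ has an invertible differential at $(r',r',U')$. It therefore has a local inverse, as smooth as $\MM$. The first component of this inverse provides $\eta$, with a single $\epsilon$, for all $(r,U)$ in a compact neighborhood $N$ of $(r',U')$. The required derivatives are continuous on $\BB_\epsilon(0)\times N$, hence bounded. Finitely many such neighborhoods cover all pairs.
\end{proof}

Applying the lemma at $z\in\MM$, with the rows of $U$ an orthonormal basis of $T_z\MM$, gives $\eta(Uv)=z+v+\OO(\norm{v}^2)$ for small $v\in T_z\MM$. Hence
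\begin{equation}\label{eq:tangent}
d(z+v,R)\le h+\OO(\norm{v}^2).
\end{equation}

\begin{Lemma}[Local coordinates]\label{lem:coordinates}
Let $(q,H)$ be a minimizer of Step 1, and let $Q$ be the orthogonal projection onto $(H-q)^\perp$. Then
\[
\norm{r-q}=\OO(h^2)\qquad\text{and}\qquad\norm{Qv}=\OO(h)\norm{v}\quad\text{for }v\in T_r\MM.
\]
Moreover, $d(y,H)=\OO(h^2)$ for $y\in\MM$ with $\norm{y-r}=\OO(h)$.
\end{Lemma}

\begin{proof}
By Theorem \ref{thm:federer} and \eqref{eq:compare}, the competitor $(r,r+T_r\MM)$ has cost $\OO(h^4)$.\footnote{If the nearest sample $s$ is at distance exactly $h$ from $r$, this pair just misses the last constraint in \eqref{eq:constraints}. In that case take a unit vector $\nu_0\perp T_r\MM$ with $\langle\nu_0,s-r\rangle\ge0$ and put $\nu_1=\nu_0+s-r$. Move the origin to $r+t\nu_1$ and project $T_r\MM$ onto $\nu_1^\perp$. For small $t\in(0,h^2)$ the new pair satisfies \eqref{eq:constraints}. It is shifted by $\OO(h^2)$ and tilted by $\OO(h)$, so its cost is still $\OO(h^4)$.} So $J(q,H)=\OO(h^4)$, and \eqref{eq:compare} gives
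\begin{equation}\label{eq:residual1}
d(r_i,H)=\OO(h^2)\qquad\text{whenever }\norm{r_i-q}\le3h.
\end{equation}
Let $z$ be a point of $\MM$ nearest to $q$. Then $\norm{z-q}<h$ and $z-q\perp T_z\MM$. Fix a unit vector $\nu\perp H$, and write its projection onto $T_z\MM$ as $\alpha u$, with $\alpha\ge0$ and $u\in T_z\MM$ a unit vector. By Theorem \ref{thm:federer}, the height $\ell(y)=\langle y-q,\nu\rangle$ satisfies
\begin{equation}\label{eq:height}
\abs{\ell(y)-\ell(z)-\alpha\langle y-z,u\rangle}\le\frac{\norm{y-z}^2}{2\tau},\qquad y\in\MM.
\end{equation}
We evaluate this at two points.

First, by \eqref{eq:tangent} there is a sample $r_j$ within $h+\OO(h^2)$ of $z+\frac32hu$. It satisfies
\[
\norm{r_j-q}\le\bigl(\tfrac{\sqrt{13}}2+1\bigr)h+\OO(h^2)\le3h,\qquad
\langle r_j-z,u\rangle\ge\tfrac h2-\OO(h^2).
\]
If $\ell(z)\ge0$, then \eqref{eq:residual1} and \eqref{eq:height} at $y=r_j$ give $\ell(z)+\alpha h/2=\OO(h^2)$. Otherwise we argue with $-\nu$. Thus, for every unit $\nu\perp H$,
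\begin{equation}\label{eq:tilt}
\abs{\ell(z)}=\OO(h^2),\qquad\alpha=\OO(h).
\end{equation}

Second, if $r\ne q$, take $\nu=(r-q)/\norm{r-q}$ and $y=r$. We have both $\norm{r-z}\le\tau/2+h$ and, by the choice of $z$, $\norm{r-z}\le2\norm{r-q}$. Hence
\[
\norm{r-q}=\ell(r)\le\ell(z)+\Bigl(\alpha+\frac{\norm{r-z}}{2\tau}\Bigr)\norm{r-z}
\le\OO(h^2)+\bigl(\tfrac12+\OO(h)\bigr)\norm{r-q}.
\]
So $\norm{r-q}$ and $\norm{r-z}$ are $\OO(h^2)$.

The bound on $\alpha$ in \eqref{eq:tilt} says that $Q$ has norm $\OO(h)$ on $T_z\MM$. The same holds on $T_r\MM$, because the tangent space of a compact $C^2$ submanifold is a Lipschitz function of the point. The last assertion follows from $d(y,H)\le\norm{r-q}+\norm{Q(y-r)}$ and Theorem \ref{thm:federer}.
\end{proof}

The third lemma tells us where to look for a sample in Step 2.

\begin{Lemma}[A ball on which a polynomial is large]\label{lem:ball}
For every real $k>m$ there is $\kappa>0$ with the following property. For every nonzero $p\in\Pi_m^d$ and every $h>0$ there is $x^*\in\BB_{kh}(0)$ such that
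\[
\abs{p(x)}>\kappa\abs{p(0)}\qquad\text{for all }x\in\BB_h(x^*).
\]
\end{Lemma}

\begin{proof}[Proof for large $k$]
Since $\Pi_m^d$ is finite dimensional, there is $L\ge1$ such that
\[
\max_{\BB_2(0)}\norm{\nabla p}\le L\max_{\BB_1(0)}\abs{p}\qquad\text{for all }p\in\Pi_m^d.
\]
Let $k\ge2L$, and let $x^*$ maximize $\abs{p}$ on $\BB_{kh}(0)$. By scaling, $\norm{\nabla p}\le\abs{p(x^*)}/(2h)$ on $\BB_{2kh}(0)$. So on $\BB_h(x^*)$ we have $\abs{p}\ge\abs{p(x^*)}/2>\abs{p(0)}/3$.
\end{proof}

This case suffices when the support of $\theta$ is a sufficiently large multiple of $h$, as is customary in MLS theory. The proof for all $k>m$ is in Section \ref{sec:small}.

\subsection{Proof of The Theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:coordinates}, the matrix $U$ of Step 2 satisfies the hypothesis of Lemma \ref{lem:charts}, and the samples in $\BB_{c_1h}(q)$ lie in $\BB_\epsilon(r)$. Let $P\in\Pi_m^d$ be the Taylor polynomial of $\psi\circ\eta$ at $0$. Then $P(0)=\psi(r)$ and
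\begin{equation}\label{eq:taylor}
\abs{P(x_i)-\psi(r_i)}=\OO(h^{m+1})\qquad\text{whenever }\norm{r_i-q}\le c_1h.
\end{equation}
A uniquely solvable Step 2 reproduces $P$, so $\widetilde\psi(r)-\psi(r)=\sum_ia_i(\psi(r_i)-P(x_i))$. This proves statement \ref{res:lebesgue}.

For statement \ref{res:order}, fix $k$ with $m<k<c_2-1$. Given a nonzero $p\in\Pi_m^d$, take $x^*$ from Lemma \ref{lem:ball} and a sample $r_j$ within $h$ of $\eta(x^*)$. Then $\norm{x_j-x^*}=\norm{U(r_j-\eta(x^*))}\le h$. Since $\norm{r_j-r}=\OO(h)$, Lemma \ref{lem:coordinates} gives
\[
\norm{r_j-q}\le\norm{x_j}+d(r_j,H)\le(k+1)h+\OO(h^2).
\]
Thus every nonzero $p\in\Pi_m^d$ has a sample $r_j$ with
\begin{equation}\label{eq:witness}
\norm{r_j-q}\le c_2h\qquad\text{and}\qquad\abs{p(x_j)}>\kappa\abs{p(0)}.
\end{equation}
In particular $p(x_j)\ne0$, so the quadratic part of \eqref{eq:step2} is positive definite and $p_r$ is unique.

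By \eqref{eq:taylor} and \eqref{eq:compare}, the competitor $P$ has cost $\OO(h^{2m+2})$ in \eqref{eq:step2}. Hence so does $p_r$, and \eqref{eq:compare} gives $\abs{p_r(x_i)-\psi(r_i)}=\OO(h^{m+1})$ whenever $\norm{r_i-q}\le c_2h$. If $p_r=P$ the error is zero. Otherwise we apply \eqref{eq:witness} to $p=p_r-P$ and obtain
\[
\kappa\bigl|\widetilde\psi(r)-\psi(r)\bigr|<\abs{p_r(x_j)-\psi(r_j)}+\abs{\psi(r_j)-P(x_j)}=\OO(h^{m+1}).\qedhere
\]
\end{proof}

\subsection{The Optimal Support}\label{sec:small}
For $k$ close to $m$ we again take $x^*$ to be a maximum point, after multiplying $p$ by the radial function of \cite{GKP}. It is shown there that $p$ has no zeros near such a point. We need a lower bound on $\abs{p}$, which we prove directly.

\begin{proof}[Proof of Lemma \ref{lem:ball} for all $k>m$]
The case $m=0$ is trivial. For $m\ge1$, rescale so that $h=m/k<1$, and put
\[
\omega(t)=\prod_{j=1}^m\bigl(t-(m+1-2j)\bigr),\qquad
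G(t)=\frac{\cos\frac\pi2(t-m)}{\omega(t)},\qquad
F(x)=p(x)\,G(\norm{x}).
\]
The product formulas for sine and cosine give
\[
G(t)=G(0)\prod_{j=0}^\infty\Bigl(1-\frac{t^2}{(m+1+2j)^2}\Bigr),\qquad G(0)\ne0.
\]
So $G$ is even and entire, and $0<\abs{G(t)}\le\abs{G(0)}$ for real $\abs{t}<m+1$. Let $x^*$ maximize $\abs{F}$ on $\BB_m(0)$, and let $A=\abs{F(x^*)}>0$.

We claim that $\abs{F}\le A$ on all of $\RR^d$. Fix a unit vector $u$. At the nodes $t_j=m-2j$, $0\le j\le m$, the cosine is $\pm1$, so $\abs{p(t_ju)}\le A\abs{\omega(t_j)}$. Let $L_j$ be the Lagrange basis for these nodes. For $t>m$ both $L_j(t)$ and $\omega(t_j)$ have sign $(-1)^j$, and therefore
\[
\abs{p(tu)}=\Bigl|\sum_jp(t_ju)L_j(t)\Bigr|\le A\sum_j\omega(t_j)L_j(t)=A\,\omega(t).
\]
This proves the claim.

Write a line through $x^*$ as $b+tv$, with $\norm{v}=1$ and $b\perp v$. On it $F$ equals $f(t)=p(b+tv)G(\zeta)$, where $\zeta^2=t^2+\norm{b}^2$. Since $G$ is even, $f$ is entire. For complex $t$ we have $\bigl|\abs{\zeta}-\abs{t}\bigr|\le\norm{b}$ and $\abs{G(\zeta)}\le C(1+\abs{\zeta})^{-m}e^{\pi\abs{\zeta}/2}$. So Theorem \ref{thm:DS} applies to $f$ with $\sigma=\pi/2$. For $x\in\BB_h(x^*)\subset B_{m+1}(0)$ it yields
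\[
\abs{p(x)}\ge\frac{\abs{F(x)}}{\abs{G(0)}}\ge\frac{A}{\abs{G(0)}}\cos\frac{\pi m}{2k}.
\]
As $A/\abs{G(0)}$ is positive and at least $\abs{p(0)}$, we may take $\kappa=\frac12\cos\frac{\pi m}{2k}$.
\end{proof}

\subsection{Interpolatory Weights}\label{sec:interp}
For $h$-$\rho$-$\delta$ sets, Theorem \ref{thm:main} remains true when $\theta(t)=\Phi(t/h)$ is finite for $t>0$ but $\Phi(0)=\infty$. Here $0\cdot\infty=0$, and the constants also depend on $\delta$ and $\Phi$. Indeed, the bound $c_4$ served only to estimate the costs of the two competitors. At most one sample $s$ lies at distance less than $\delta h/2$ from the center of the weight, and all others have weight at most $\Phi(\delta/2)$. So it suffices to make each competitor exact at $s$. In Step 1 we rotate $r+T_r\MM$ about $r$ until it contains $s$, which takes an angle $\OO(h)$ by Theorem \ref{thm:federer}. In Step 2 we add to $P$ a constant, which is $\OO(h^{m+1})$ by \eqref{eq:taylor}. The other residuals keep their orders, and the rest of the proof is unchanged.

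\section{Examples with Small Support}\label{sec:examples}
\subsection{An Undefined Approximant}\label{sec:undefined}
Let $3\le c_2<c_1<m+1$. For instance, $m=3$, $c_2=3$ and $c_1=3.5$ meet the conditions listed in \cite{SAL}. Take a smooth closed $d$-manifold $\MM$ that contains a flat $d$-dimensional disc. Fix a small $\varepsilon>0$ and let $\lambda\to0$. Sample the disc on a rectangular grid with mesh $2\lambda$ in the first direction and $\varepsilon\lambda$ in the others. Extend the sample by a maximal $\varepsilon\lambda$-separated family of points outside the disc. This is an $h$-$\rho$-$\delta$ set with $h=(1+\OO(\varepsilon))\lambda$, and $\rho,\delta$ do not depend on $\lambda$.

The grid lies on parallel hyperplanes of the disc, at distance $2\lambda$ apart. Pick $m$ consecutive ones near the center of the disc, and place $r$ near the center, at distance $\varepsilon\lambda$ from their hyperplane of symmetry. The point $r$ together with the affine span of the disc gives $J=0$. This is the only minimizer of Step 1: any minimizer has $\norm{q-r}=\OO(h^2)$ by Lemma \ref{lem:coordinates}, and its affine space contains all samples within $3h$ of $q$.

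The other hyperplanes are at distance at least $(m+1-\varepsilon)\lambda>c_1h$ from $r$. Let $w\in\Pi_m^d$ be the product of the affine functions that define the $m$ chosen ones. Then $w(x_i)=0$ at all samples of positive weight, while $w(0)\ne0$. Adding a multiple of $w$ to $p_r$ leaves \eqref{eq:step2} unchanged and gives $\widetilde\psi(r)$ an arbitrary value.

\subsection{A Large Lebesgue Constant}
The factor $\Lambda$ in Theorem \ref{thm:main} is necessary for any sequence of $h$-$\rho$-$\delta$ sets. Let $\beta$ be a smooth function supported in $B_{\delta/2}(0)\subset\RR^n$ with $\beta(0)=1$, and set
\[
\psi(y)=h^{m+1}\sum_{\norm{r_i-r}\ge\delta h/2}\operatorname{sign}(a_i)\,\beta\Bigl(\frac{y-r_i}{h}\Bigr),
\]
with $a_i=0$ for samples of zero weight. The $C^{m+1}$ norm of $\psi$ is bounded independently of $h$, and $\psi(r)=0$. The sum omits at most one sample and $\sum_ia_i=1$, so $\widetilde\psi(r)\ge\frac12(\Lambda-1)h^{m+1}$. Suppose that $\Lambda$ is unbounded along a sequence of sample sets and evaluation points with $h\to0$. The uniform boundedness principle then gives a fixed $\psi\in C^{m+1}(\MM)$ whose error is not $\OO(h^{m+1})$.

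For $d\ge2$ and $c_1<m+1$ such sequences exist. In Section \ref{sec:undefined}, take $\varepsilon$ so small that $B_{2h}(r)$ contains at least $\dim\Pi_m^d$ samples, and move these samples slightly within the disc into general position. Step 2 at $r$ becomes uniquely solvable. However, $w(0)=\sum_ia_iw(x_i)$, so $\Lambda$ is as large as we wish if the displacement is small enough. Hence unique solvability at $r$ cannot replace the condition $c_2>m+1$.

\begin{thebibliography}{99}

\bibitem{AL} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 47:177--204, 2019.

\bibitem{CL} J.-P. Calvi and N.~Levenberg. Uniform approximation by discrete least squares polynomials. \emph{J. Approx. Theory}, 152:82--100, 2008.

\bibitem{DS} R.~J. Duffin and A.~C. Schaeffer. Some properties of functions of exponential type. \emph{Bull. Amer. Math. Soc.}, 44:236--240, 1938.

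\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{GKP} A.~Glazyrin, R.~Karasev and A.~Polyanskii. Covering by planks and avoiding zeros of polynomials. \emph{Int. Math. Res. Not.}, 2023(13):11684--11700, 2023.

\bibitem{HRW} T.~Hangelbroek, C.~Rieger and G.~B. Wright. Generalized local polynomial reproductions. arXiv:2410.12973, 2024.

\bibitem{JSW} K.~Jetter, J.~St\"ockler and J.~D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.}, 68:733--747, 1999.

\bibitem{Levin} D.~Levin. The approximation power of moving least-squares. \emph{Math. Comp.}, 67:1517--1531, 1998.

\bibitem{OU} A.~Olevskii and A.~Ulanovskii. On Beurling's sampling theorem in $\RR^n$. arXiv:1106.0576, 2011.

\bibitem{SAL} B.~Sober, Y.~Aizenbud and D.~Levin. Approximation of functions over manifolds: a moving least-squares approach. arXiv:1711.00765, 2017.

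\bibitem{SL} B.~Sober and D.~Levin. Manifold approximation by moving least-squares projection (MMLS). \emph{Constr. Approx.}, 52:433--478, 2020. arXiv:1606.07104.

\bibitem{SRD} B.~Sober, R.~Ravier and I.~Daubechies. Approximating the Riemannian metric from point clouds via manifold moving least squares. arXiv:2007.09885, 2020.

\bibitem{TAS} S.~Tapiro-Moshe, Y.~Aizenbud and B.~Sober. Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782, 2026.

\bibitem{Wendland} H.~Wendland. Local polynomial reproduction and moving least squares approximation. \emph{IMA J. Numer. Anal.}, 21:285--300, 2001.

\end{thebibliography}
\end{document}
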